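\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Rank-One Robust Matrix Completion at the Sharp Threshold of a Deterministic Sampling Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many randomly located outliers a fixed sampling pattern can tolerate in rank-one matrix completion, and show that this limit is attainable in polynomial time. To each connected pattern $\mathsf O\subseteq[n]\times[n]$ we attach a critical rate $\rho^*(\mathsf O)$, defined by its cuts. Fix $\epsilon>0$ and let the pattern have edge connectivity at least $\epsilon\log n$. Connectivity of this order is necessary for polynomially small failure probability at a constant corruption rate. If entries are corrupted independently with probability at most $\rho^*-\epsilon$, by arbitrary values, then a polynomial-time algorithm recovers every rank-one matrix without zero entries with probability $1-n^{-\Omega(1)}$. At rates between $\rho^*+\epsilon$ and $1/2$, every estimator fails with high probability on matrices of any rank that have no zero entries and random row and column signs. No incoherence, regularity or expansion is assumed. The exponent of the running time depends on $\epsilon$ and is very large.
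\end{abstract}

\begin{IEEEkeywords}
Robust matrix completion, deterministic sampling, exact recovery, sharp threshold, synchronization.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} sensing device usually records the same entries of every signal, and some of its readings are grossly wrong. For low-rank signals, convex optimization can fill in the missing entries and remove the wrong ones when the observed positions are random \cite{CR,CLMW}. The designer of a device faces a different question. For the one pattern that has been built, what rate of outliers can be corrected, and can an efficient algorithm reach that rate?

Existing theories for deterministic patterns give sufficient conditions. Without outliers, Liu \textit{et al.} \cite{Liu} proved exact completion under isomerism and a relative condition number above $3/4$, and Burnwal and Vidyasagar \cite{BV} used a spectral gap. Wang \cite{Wang} combined a deterministic pattern with outliers on a Bernoulli support. His recovery theorem adds incoherence and a restricted approximate $\infty$-isometry property to the conditions of \cite{Liu}, and allows a small unspecified corruption rate. These conditions involve the unknown matrix. For a rank-one sign matrix, they require more than three quarters of every row to be observed.

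More is known in rank one, where recovering the signs is the problem of decoding vertex labels from noisy edge parities. Abbe \textit{et al.} \cite{ABBS} treated random graphs and deterministic regular graphs with expansion. The sharp threshold is reached efficiently on Erd\H{o}s--R\'enyi graphs \cite{HWX,Ban}, and on lines, rings and grids \cite{CKST}. For general graphs, Chen \textit{et al.} \cite{CSG} bounded the performance of maximum likelihood in terms of cuts, but that decoder is NP-hard to compute in the worst case. Guruswami \textit{et al.} \cite{GHKM} gave an efficient algorithm for arbitrary graphs of sufficiently large polylogarithmic average degree, which identifies the corrupted edges after discarding a small fraction of all edges. To our knowledge, neither the sharp threshold of a general pattern nor an efficient algorithm attaining it was known.

This paper supplies both, for rank-one matrices without zero entries and patterns of edge connectivity $\Omega(\log n)$. It follows that one polynomial-time algorithm matches all estimators on \textit{every} pattern, up to any fixed loss in the corruption rate, whenever a polynomially small failure probability is required. Our positive result is limited to rank one. The algorithm combines convex programs with enumeration, and it is not meant to be practical.

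Section \ref{sec:not} fixes notation and Section \ref{sec:form} describes the model. Section \ref{sec:main} states the results and outlines the algorithm. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:end} lists what remains open.

\section{Notations}\label{sec:not}

Logarithms are natural unless a base is shown. Graphs may have parallel edges. In a graph $G$ with vertex set $V$, let $\partial S$ be the set of edges leaving $S$, and let $e(S,S')$ count the edges between $S$ and $S'$. A \textit{cut} is a set $\partial S$ with $\emptyset\neq S\neq V$. For $S\subseteq U$, let $\partial_US$ be the boundary of $S$ in the induced graph $G[U]$. The \textit{terminals} of $U$ are its vertices that are incident to $\partial U$. A \textit{labeling} assigns $\pm1$ to vertices. For a function $\sigma$ on edges we write $\sigma(F)=\sum_{e\in F}\sigma_e$.

All constants depend only on a fixed $\epsilon\in(0,1/2)$. So do the exponents implicit in the words ``polynomial'' and ``polylogarithmic''. Throughout, $n$ is sufficiently large in terms of $\epsilon$.

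\section{Problem Formulation}\label{sec:form}

We observe $\boldsymbol Y=\boldsymbol L_0+\boldsymbol S_0$ on a fixed set $\mathsf O\subseteq[n]\times[n]$ and wish to recover all of $\boldsymbol L_0$.

\textbf{The target:} $\boldsymbol L_0$ has rank one and no zero entries. Its entries may have arbitrary signs and magnitudes. Running times refer to rational input.

\textbf{The outliers:} As in \cite{Wang}, $\boldsymbol S_0$ is supported in a set $\mathsf W$ that contains each position independently with probability $\rho$. Here the values are arbitrary. They may depend on $\mathsf W$, and they may be zero.

\textbf{The pattern:} We regard $\mathsf O$ as a bipartite graph on the $n$ rows and $n$ columns. Its edge connectivity $\lambda(\mathsf O)$ is the least size of a cut.

\section{Exact Identifiability Theories}\label{sec:main}

\subsection{The Critical Corruption Rate}

\begin{definition}
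For a connected graph $G$, let
$$Z_G(\theta)=\sum_{\text{cuts }C}\theta^{|C|},$$
and let $\theta^*\in(0,1]$ solve $Z_G(\theta^*)=1$. The \emph{critical rate} of $G$ is the number $\rho^*\in(0,1/2]$ with $2\sqrt{\rho^*(1-\rho^*)}=\theta^*$.
\end{definition}

The critical rate depends on the pattern alone. Since $2+2Z_G$ is a ferromagnetic Ising partition function, $\rho^*$ can be approximated in randomized polynomial time by bisection and the algorithm of \cite{JS}.

\subsection{Main Theorems}

\begin{theorem}\label{th:main}
For every $\epsilon$ there are $c>0$ and a deterministic polynomial-time algorithm with the following property. Suppose that $\lambda(\mathsf O)\geq\epsilon\log n$ and $\rho\leq\rho^*(\mathsf O)-\epsilon$. Then, with probability at least $1-n^{-c}$ over $\mathsf W$, the algorithm returns $\boldsymbol L_0$ for all $\boldsymbol L_0$ and $\boldsymbol S_0$ as in Section \ref{sec:form}.
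\end{theorem}

The algorithm needs to know neither $\rho$ nor $\rho^*$. The next theorem shows that its threshold is sharp, and that the same obstruction occurs in every rank.

\begin{theorem}\label{th:conv}
For every $\epsilon$ there are $c,\lambda_0>0$ with the following property. Suppose that $\lambda(\mathsf O)\geq\lambda_0$ and $\rho^*(\mathsf O)+\epsilon\leq\rho\leq1/2$. Take any matrix without zero entries, and multiply its rows and columns by independent uniform signs. If the entries in $\mathsf W$ are negated, then no estimator recovers this signed matrix from $\mathsf O$ with probability more than $e^{-c\lambda(\mathsf O)}$.
\end{theorem}

\begin{corollary}\label{cor}
For every $\epsilon$ there are $c>0$ and a polynomial-time algorithm such that the following holds for every pattern $\mathsf O$ and every $\rho<1/2-\epsilon$. Suppose that some estimator recovers a uniformly random rank-one sign matrix with failure probability at most $n^{-\epsilon}$, when entries are negated at rate $\rho+\epsilon$. Then the algorithm satisfies the conclusion of Theorem \ref{th:main} at rate $\rho$.
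\end{corollary}

\begin{proof}
The pattern must be connected. Maximum likelihood is optimal for the uniform prior, and it fails when a minimum cut is wholly corrupted. Hence $\epsilon^{\lambda(\mathsf O)}\leq n^{-\epsilon}$, so $\lambda(\mathsf O)=\Omega(\log n)$. Theorem \ref{th:conv}, applied with $\epsilon/2$, now gives $\rho<\rho^*-\epsilon/2$. Apply Theorem \ref{th:main} with a smaller $\epsilon$.
\end{proof}

\subsection{Proof Architecture of Theorem \ref{th:main}}\label{sec:arch}

Since outliers may be zero, we can enlarge $\mathsf W$ and assume that $\rho=\rho^*-\epsilon/2\in[\epsilon/2,(1-\epsilon)/2]$. Put $\sigma_e=-1$ on $\mathsf W$ and $\sigma_e=1$ elsewhere, so that $\E\sigma_e\geq\epsilon$. For $t=\frac12\log\frac{1-\rho}{\rho}$ we have $\E e^{-t\sigma_e}=2\sqrt{\rho(1-\rho)}$, which is smaller than $\theta^*$ by a constant factor. Thus there is a constant $\beta\in(0,1)$ such that every fixed edge set $F$ satisfies
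\begin{equation}\label{eq:chern}
\Pr\big(\sigma(F)\leq\beta|F|\big)\leq(\theta^*e^{-2\beta})^{|F|}.
\end{equation}
Call $\sigma$ \textit{stable} if $\sigma(C)>\beta|C|$ for every cut $C$. With $\ell=4\lfloor\epsilon\log(n)/4\rfloor$, stability fails with probability at most $e^{-2\beta\ell}$.

\textbf{Magnitudes.} These are found by the familiar $l_1$ ranking program \cite{ODO}: minimize $\sum_{(i,j)\in\mathsf O}\big|p_i-p'_j-\log|Y_{ij}|\big|$, reading a zero observation as $1$. Adding a vertex function $h$ to the true potentials raises the objective by at least
$$\sum_{e=ij}\sigma_e|h_i-h_j|=\int\sigma(\partial\{h>t\})\,dt .$$
Under stability this is positive unless $h$ is constant, so all magnitudes are recovered.\footnote{The program is dual to a minimum-cost circulation with unit capacities. The successive shortest path method only adds and compares costs, so it can be run multiplicatively in exact rational arithmetic.}

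\textbf{Signs.} There is an unknown labeling $x^*$, and we observe signs $y_e$ with $y_ex^*_ix^*_j\geq\sigma_e$ for $e=ij$. The \textit{score} of a labeling $x$ on an edge set is $\sum y_ex_ix_j$. Under stability, $\pm x^*$ are the only labelings of maximum total score.

We shall choose two vertices $u,v$ \textit{from the graph alone} and determine $x^*_ux^*_v$. For stable $\sigma$, the answer will be right outside an event of probability $n^{-4}$ that depends only on $\sigma$. We then contract $u$ and $v$, switch the observations accordingly, and repeat. The sequence of graphs does not depend on the noise, so all observations can be reused in every step. There are fewer than $2n$ steps, and Theorem \ref{th:main} follows.

Contraction creates no new cuts. So from now on $G$ is any $\ell$-edge-connected graph with at most $2n$ vertices, at most $n^2$ edges, and $Z_G(\theta^*)\leq1$. It need not be bipartite. Set
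\begin{gather*}
K=\lceil10/(\beta\epsilon)\rceil,\qquad s=K\ell,\qquad q=25K,\qquad \Delta=20Kq^3/\beta,\\
\delta=\tfrac1{10}(\Delta+1)^{-q-1},\qquad \tau=\delta^2/1000,\qquad \alpha=10^{-7}\epsilon^3\tau .
\end{gather*}
Then $e^{-\beta s}\leq n^{-5}$. A large constant $Q$ is chosen after all others, and $\eta=Q^{-1/4}$. If two vertices share more than $s$ edges, a majority vote settles this pair by \eqref{eq:chern}. We therefore assume that all multiplicities are at most $s$.

The first lemma compresses long thin parts of the graph into lists, without guessing any sign.

\begin{lemma}\label{le:cells}
In polynomial time one can find a partition of $V$ into \emph{cells}, depending only on $G$, and a list of labelings for each cell. If $\sigma$ is stable, each list contains the restrictions of $x^*$ and $-x^*$. Either there are at most $Q$ cells, or both of the following hold.
\begin{itemize}
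\item[(i)] Each cell $a$ is a single vertex, or else $G[a]$ is $\ell/4$-edge-connected and $|\partial a|\leq4s$.
\item[(ii)] Every set $R$ with $|\partial R|\leq4s$ meets fewer than $q$ cells or more than $Q$ cells.
\end{itemize}
\end{lemma}

With at most $Q$ cells, we find $\pm x^*$ by searching the product of the lists. Assume that there are more. Let $d_a=|\partial a|\geq\ell$, and let $m_{ab}\leq4s$ count the edges between distinct cells $a,b$. These are the \textit{cross edges}. Let $\vol(S)$ count the ends of cross edges in $S$.

For a union $H$ of cells, the \textit{cell graph} of $H$ has those cells as nodes and the cross edges inside $H$ as edges. For a real function $f$ on its nodes, put
$$\D(f)=\sum_{e=ab}(f_a-f_b)^2,\qquad \|f\|_d^2=\sum_ad_af_a^2 .$$
Let $\psi_i$ be eigenfunctions of $\D$, orthonormal for $\|\cdot\|_d$, with eigenvalues $\omega_i\in[0,2]$. The second lemma finds a region with few outgoing edges, in which the slowly varying modes are spread out.

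\begin{lemma}\label{le:region}
From $G$ one can find in polynomial time a nonempty union $H$ of cells with $|\partial H|\leq\delta\vol(H)$. Either $\vol(H)\leq Q\ell$, or the cell graph of $H$ is connected and there is a matrix $\Gamma$ with
\begin{equation}\label{eq:gamma}
\Gamma\succeq\sum_{0<\omega_i\leq\tau}\frac{\psi_i\psi_i^{\top}}{\omega_i},\qquad|\Gamma_{ab}|\leq\frac\eta\ell,\qquad\sum_b|\Gamma_{ab}|d_b\leq\log^7n .
\end{equation}
\end{lemma}

Call a cell \textit{light} if $d_a\leq Q\ell$. The third lemma is the main step. A bound on the total number of errors would not suffice, because the errors might all lie near $u$ and $v$.

\begin{lemma}\label{le:rough}
In polynomial time one can compute a labeling $\hat x$ of $H$ with the following property. Fix any polylogarithmic family $\mathsf X$ of cells of $H$. Outside an event of probability $2n^{-5}$, if $\sigma$ is stable, then $\hat x$ agrees with one of $\pm x^*$ on all cells that are not light and on all but at most $Q$ cells of $\mathsf X$.
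\end{lemma}

The last lemma completes one contraction step.

\begin{lemma}\label{le:pair}
In polynomial time one can compute an edge $uv$ from $G$, and a sign from the observations. Outside an event of probability $n^{-4}$, if $\sigma$ is stable, this sign is $x^*_ux^*_v$.
\end{lemma}

\section{Mathematical Proofs}\label{sec:proofs}

\subsection{Preparation Theories}

The first proposition is a crude form of known bounds on cuts and their projections \cite{Karger,FHHP}.

\begin{proposition}\label{pr:trace}
Let a graph be $\lambda$-edge-connected, where $\lambda\geq2$. Let $T$ be a set of $t$ vertices and let $j\geq\lambda$. The sets $S$ with $|\partial S|\leq j$ have at most $(e+et\lambda/j)^{17j/\lambda}$ distinct intersections with $T$.
\end{proposition}

\begin{proof}
The graph has $\lfloor\lambda/2\rfloor\geq\lambda/4$ edge-disjoint spanning trees \cite{NW}. Suppose that the sets $S$ shatter $2p$ vertices. In each tree, a pairing of these vertices of least total length gives $p$ edge-disjoint paths. A uniformly random subset of the $2p$ vertices separates the ends of each path with probability $1/2$. Hence $j\geq p\lambda/8$, and the VC dimension is at most $17j/\lambda$. The Sauer--Shelah lemma gives the bound.
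\end{proof}

In particular, an $\ell/4$-edge-connected subgraph of $G$ has polynomially many cuts of size at most $4s$. They can be listed in polynomial time by assigning vertices to sides one at a time and discarding infeasible branches by maximum flow.

An induced subgraph need not be recoverable by itself. The next proposition shows that the hypothesis on $Z_G$ still controls its cuts locally.

\begin{proposition}\label{pr:local}
Fix $X\subseteq U$. Suppose that $G[U]$ is $\ell/4$-edge-connected and that $X$ contains only polylogarithmically many terminals of $U$. Let $j\geq\ell/4$. With probability at least $1-e^{-\beta j}$, every $S\subseteq X$ with $|\partial_US|\geq j$ has $\sigma(\partial_US)>0$.
\end{proposition}

\begin{proof}
Let $T$ be the set of terminals in $X$. We use Griffiths' positivity argument \cite{Gri}. Write $\theta^{\mathbf 1[x_i\neq x_{i'}]}=\frac{1+\theta}2+\frac{1-\theta}2x_ix_{i'}$, multiply over the edges of $G[U]$, and sum over the signs in $X\setminus T$. The result is a polynomial with nonnegative coefficients in the other signs, so it is largest when they all equal $1$. Thus, for each $T_0\subseteq T$,
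$$\sum_{S\subseteq X,\ S\cap T=T_0}(\theta^*)^{|\partial_US|}\leq\sum_{S\subseteq X\setminus T}(\theta^*)^{|\partial S|}\leq2+2Z_G(\theta^*)\leq4 .$$
By Proposition \ref{pr:trace}, the sets with $|\partial_US|=i\geq j$ give rise to only $\exp(O(i\log\log n/\log n))=e^{o(i)}$ sets $T_0$. So there are at most $e^{o(i)}(\theta^*)^{-i}$ of them. Sum \eqref{eq:chern} over these sets and over $i\geq j$.
\end{proof}

\begin{proposition}\label{pr:sparse}
Let $B$ be a random set with $\Pr(F\subseteq B)\leq n^{-c|F|}$ for all $F$, and put $J=\lceil20/c\rceil$. If fixed weights $w_a\in[0,1]$ have polylogarithmic sum, then $\Pr(\sum_{a\in B}w_a>J)\leq n^{-10}$.
\end{proposition}

\begin{proof}
Let $e_J$ be the $J$th elementary symmetric polynomial in the weights of $B$. If their sum $w$ exceeds $J$, then $J!\,e_J\geq w(w-1)\cdots(w-J+1)\geq J!$. On the other hand, $\E e_J\leq(n^{-c}\sum_aw_a)^J\leq n^{-10}$.
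\end{proof}

For the rest of this subsection, assume the second alternative of Lemma \ref{le:region}. Write $f=\bar f+f^0+f^1$ for the components of $f$ with eigenvalues in $\{0\}$, $(0,\tau]$ and $(\tau,2]$. For nonnegative weights $\mu_b$,
\begin{equation}\label{eq:freq}
\|f^1\|_d^2\leq\frac{\D(f)}\tau,\qquad\sum_b\mu_b(f^0_b)^2\leq\Big(\max_a\sum_b|\Gamma_{ab}|\mu_b\Big)\D(f).
\end{equation}
The second bound holds because the norm of $\mu^{1/2}\Gamma\mu^{1/2}$ is the spectral radius of $\Gamma\mu$.

Degrees may be an arbitrarily small multiple of $\log n$, so the noise need not be spectrally small. We now confine its effect to a few cells.

\begin{proposition}\label{pr:noise}
One can declare certain cells of $H$ \emph{noisy}, each according to the values of $\sigma$ on its incident cross edges, so that the following hold. A noisy cell has $d_a\leq\ell/\alpha$. Each cell is noisy with probability at most $n^{-c}$, where $c>0$ does not depend on $Q$. With probability at least $1-n^{-5}$, every $f$ satisfies
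$$\sum_{e=ab}\sigma_e(f_a-f_b)^2\geq\frac\epsilon2\D(f)-\frac{80}\epsilon\sum_{a\ \mathrm{noisy}}d_a(f^1_a)^2 .$$
\end{proposition}

\begin{proof}
Work in the Euclidean space of functions modulo constants, with squared norm $\D$. Let $v_e$ represent the functional $f\mapsto f_a-f_b$ for $e=ab$. Then $\sum_ev_ev_e^\top=I$. By \eqref{eq:gamma} and \eqref{eq:freq}, $\|v^0_e\|^2\leq4\eta/\ell$ and $\|v_e\|^2\leq R/\ell$, where $R=8/\tau$. The variables $\xi_e=\sigma_e-\E\sigma_e$ are bounded by $2$ and are sub-Gaussian with variance proxy $1$. By the matrix Bernstein inequality \cite{Tropp},
\begin{equation}\label{eq:low}
\Big|\sum_e\xi_e\langle v_e,f^0\rangle^2\Big|\leq\frac\epsilon{10}\D(f)\quad\text{for all }f,
\end{equation}
except with probability $4n\exp(-\Omega(\epsilon^2\ell/\eta))\leq n^{-6}$.

For a cell $a$, orient its edges outward and set
$$w_a=d_a^{-1/2}\sum_{e\ni a}\xi_ev_e,\qquad\Sigma_a=d_a^{-1}\sum_{e\ni a}v_ev_e^\top .$$
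The vector $w_a$ is sub-Gaussian with proxy $\Sigma_a$. Moreover $\Sigma_a\preceq I/d_a$, $\operatorname{tr}\Sigma_a\leq R/\ell$, and $\sum_a\Sigma_a\preceq2I/\ell$. Let $\Pi_a$ project onto the eigenvectors of $\Sigma_a$ with eigenvalue above $\alpha/\ell$. Its rank is at most $R/\alpha$, and it vanishes if $d_a\geq\ell/\alpha$. Call $a$ noisy if $\|\Pi_aw_a\|>\alpha$. A union bound over coordinates shows that this has probability at most $(2R/\alpha)\exp(-\alpha^3\ell/(2R))$. The other cells satisfy
\begin{equation}\label{eq:top}
\sum_{a\text{ not noisy}}(\Pi_aw_a)(\Pi_aw_a)^\top\preceq\alpha^2\sum_a\Pi_a\preceq\alpha\ell\sum_a\Sigma_a\preceq2\alpha I .
\end{equation}

Let $M$ be the matrix with rows $(I-\Pi_a)w_a$. To decouple the rows, color the cells red or blue uniformly at random. Form $M'$ by keeping only the red rows, and in them only the terms from edges to blue cells. Then $M$ is four times the average of $M'$ over colorings, and for a fixed coloring the rows of $M'$ are independent.

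The row $w$ of $M'$ at $a$ has proxy $\Sigma'=(I-\Pi_a)\Sigma_a\preceq\alpha I/\ell$. Put $t=\ell/(8\alpha)$. Gaussian integration gives
$$\E e^{2t\|w\|^2}\leq\det(I-4t\Sigma')^{-1/2}\leq e^{R/(2\alpha)} .$$
Also $e^{tww^\top}\preceq I+te^{t\|w\|^2}ww^\top$ and $\E\langle w,g\rangle^4\leq16\langle g,\Sigma_ag\rangle^2$. Hence Cauchy--Schwarz yields $\E e^{tww^\top}\preceq I+4te^{R/(4\alpha)}\Sigma_a$. For independent symmetric matrices $A_a$ one has $\E\operatorname{tr}e^{\sum A_a}\leq\operatorname{tr}\exp\sum\log\E e^{A_a}$ \cite{Tropp}. As $t\sum_a\Sigma_a\preceq I/(4\alpha)$, it follows that $\E e^{t\|M'\|^2}=O(n)$. By Jensen's inequality, $\E e^{t\|M\|^2/16}=O(n)$. So $\|M\|^2\leq128\log(n)/t\leq2048\alpha/\epsilon$, except with probability $n^{-6}$. Together with \eqref{eq:top}, this gives
\begin{equation}\label{eq:rows}
\sum_{a\text{ not noisy}}\langle w_a,g\rangle^2\leq\frac{5000\alpha}\epsilon\D(g)\quad\text{for all }g.
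\end{equation}

Take $g=f^1+2f^0$, so that $\D(g)\leq4\D(f)$ and
$$\sum_e\xi_e\langle v_e,f\rangle^2=\sum_e\xi_e\langle v_e,f^0\rangle^2+\sum_a\sqrt{d_a}\,f^1_a\langle w_a,g\rangle .$$
By \eqref{eq:freq} and \eqref{eq:rows}, the cells that are not noisy contribute at most $\epsilon\D(f)/10$ in absolute value. Always $\sum_a\langle w_a,g\rangle^2\leq32\D(f)$, so the noisy cells contribute at most $\frac\epsilon{10}\D(f)+\frac{80}\epsilon\sum_{a\text{ noisy}}d_a(f^1_a)^2$. Now use \eqref{eq:low} and $\E\sigma_e\geq\epsilon$.
\end{proof}

\subsection{Proofs of Lemmas \ref{le:cells}--\ref{le:pair}}

\subsubsection{Proof of Lemma \ref{le:cells}}

Keeping one solution for each labeling of a small boundary is a standard device for parameterized cut problems \cite{CCHPP}. We organize it by the integer potential $\Phi=\sum_a(|\partial a|-\ell/2)$. Start with single vertices, each with the list $\{\pm1\}$. While there are more than $Q$ cells, perform one of the following moves if possible.

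\textit{Splitting.} If $G[a]$ has a cut with fewer than $\ell/4$ edges, split $a$ along it and restrict the list to both parts. This decreases $\Phi$. Each part has boundary at least $\ell$, so neither has a larger boundary than $a$.

\textit{Absorbing.} Suppose that a set $R$ with $|\partial R|\leq4s$ meets at most $Q$ cells and contains at least $9K$. While $R$ divides a cell $a$ with $|\partial(R\setminus a)|\leq|\partial R|$, replace $R$ by $R\setminus a$. Since
$$|\partial(R\setminus a)|+|\partial(a\setminus R)|\leq|\partial R|+|\partial a|,$$
every cell that is still divided has $|\partial(a\setminus R)|<|\partial a|$. Make $R$ a cell, and replace each divided cell by $a\setminus R$ with the restricted list. Then $\Phi$ changes by at most $4s-9K\ell/2<0$.

To build the list of $R$, restrict to $R$ the product of the lists of the old cells that it meets. For each labeling of the terminals of $R$, keep one candidate of highest score on $G[R]$. This leaves at most $2^{4s}=n^{O(1)}$ candidates. A competitor of $x^*$ differs from it on a nonempty set $S$ without terminals. Under stability it loses by at least $2\sigma(\partial S)>0$. So $x^*$ is kept, and likewise $-x^*$.

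As $0\leq\Phi\leq2n^2$, the process takes polynomial time. If it stops with more than $Q$ cells, then (i) holds. By (i), a set with $|\partial R|\leq4s$ divides at most $16K$ cells. If it meets at most $Q$ cells, it contains fewer than $9K$. This proves (ii). \qed

\subsubsection{Proof of Lemma \ref{le:region}}

We cut at a scale-dependent conductance, in the manner of \cite{AALO}, and then bound the heat kernel as in \cite{GMT}. Define
$$\big(\kappa(v),\phi(v)\big)=\begin{cases}(\delta,\ \delta/4),&v\leq Q\ell,\\[2pt]\big(\delta/\log_2(v/\ell),\ \delta/(4\log_2^2(v/\ell))\big),&v>Q\ell.\end{cases}$$
Call a nonempty union $H$ of cells \textit{admissible} if $|\partial H|\leq\kappa(\vol H)\vol H$. Start with $H=V$.

Suppose that $\vol H>Q\ell$. Let $P=I-\frac12\operatorname{diag}(d)^{-1}L$, where $L$ is the Laplacian of the cell graph of $H$. Put $h^{a,j}_b=(P^j)_{ab}/d_b$ and $T=\lceil\log^6n\rceil$. Test every division of $H$ into a level set of some $h^{a,j}$, $j\leq T$, and its complement. If a proper part is admissible, replace $H$ by it and repeat. There are at most $2n$ replacements.

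Suppose that we stop with $\vol H>Q\ell$. A tested division $S,S'$ with $v=\vol S\leq\vol S'$ has two inadmissible parts. Since $\kappa$ is nonincreasing,
$$2e(S,S')>v\big(\kappa(v)-\kappa(\vol H)\big)\geq2\phi(v)v .$$

Fix $a$, and let $h=h^{a,j}$ and $\nu_j=\|h\|_d^2-1/\vol H$. Subtract from $h$ its $d$-weighted median to obtain $g$. Then $\sum_bd_b|g_b|\leq1$ and $\|g\|_d^2\geq\nu_j$. The functions $g^\pm=\max(\pm g-\nu_j/4,0)$ therefore satisfy $\|g^+\|_d^2+\|g^-\|_d^2\geq\nu_j/2$. Each has support of volume at most $\min(4/\nu_j,\vol H/2)$, and their level sets have been tested. The coarea formula and Cauchy--Schwarz give $\D(g^\pm)\geq\frac12\phi(4/\nu_j)^2\|g^\pm\|_d^2$. Hence, for $j\leq T$ with $\nu_j>0$,
$$\nu_j-\nu_{j+1}\geq\tfrac12\D(h)\geq\tfrac18\phi(4/\nu_j)^2\nu_j .$$

Since $\nu_0\leq1/\ell$, we have $\nu_t\leq4/(Q\ell)$ at $t=\lceil128\delta^{-2}\log Q\rceil$. After that, $\ell\nu_j$ falls from $2^{-i}$ to $2^{-i-1}$ within $O(i^4/\delta^2)$ steps. So $\nu_T\leq n^{-10}$ for every $a$. Summing with weights $d_a$ shows that all eigenvalues of $P^{2T}$ except one are at most $2n^{-8}$. Thus the cell graph is connected, and the terms beyond time $2T$ below are negligible. For large $Q$, the same dyadic count gives $\sum_{j\geq t}\nu_j\leq Q^{-1/2}/\ell$. Set
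$$\Gamma_{ab}=Q^{1/4}\sum_{\omega_i>0}\Big(1-\frac{\omega_i}2\Big)^{2t}\frac{\psi_i(a)\psi_i(b)}{\omega_i}=\frac{Q^{1/4}}2\sum_{j\geq2t}\Big(h^{a,j}_b-\frac1{\vol H}\Big).$$
The first claim of \eqref{eq:gamma} holds because $(1-\tau/2)^{2t}\geq Q^{-1/4}$. The second holds because $\Gamma\succeq0$ and $\Gamma_{aa}\leq Q^{1/4}\sum_{j\geq t}\nu_j$. Finally, $\sum_b|\Gamma_{ab}|d_b=O(T)$. \qed

\subsubsection{Proof of Lemma \ref{le:rough}}

If $\vol H\leq Q\ell$, any labeling will do. Assume the second alternative of Lemma \ref{le:region}, and consider only cells of $H$.

\textit{The program.} In each cell $a$, choose a list member $\hat x^a$ of highest score on $G[a]$. Give each cross edge $e=ij$, with $i\in a$ and $j\in b$, the sign $\bar y_e=y_e\hat x^a_i\hat x^b_j$. We seek cell signs $\zeta_a$ that violate few of the equations $\zeta_a\zeta_b=\bar y_e$.

We use the sum-of-squares relaxation \cite{Las} at a constant level $m$, specified below. It optimizes over linear functionals $\pE$ on polynomials of degree at most $2m$ in the signs, with $\pE1=1$ and $\pE p^2\geq0$ for $\deg p\leq m$. Any inequality involving at most $m$ signs remains true under $\pE$. So does any positive semidefinite quadratic inequality between polynomials of degree at most $m$. In polynomial time we find a feasible $\pE$ that minimizes the number of violations to within $n^{-10}$.

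Choose a cell $o'$ maximizing the volume of $\{b:|\pE\zeta_b\zeta_{o'}|\geq1/2\}$. On each cell $b$, let $\hat x$ be $\hat x^b$ times the sign of $\pE\zeta_b\zeta_{o'}$, breaking ties arbitrarily. Everything below belongs to the analysis only.

\textit{Bad cells.} Call $a$ \textit{faulty} if some cut $C$ of $G[a]$ has $\sigma(C)\leq0$. By Proposition \ref{pr:local} with $X=U=a$, this has probability at most $e^{-\beta\ell/4}$. Let $B$ be the set of \textit{bad} cells, meaning faulty or noisy ones. They all have $d_a\leq\ell/\alpha$. Each edge affects the status of at most two cells. Hence Finner's inequality \cite{Fin} gives $\Pr(F\subseteq B)\leq\prod_{a\in F}\Pr(a\in B)^{1/2}$. So Proposition \ref{pr:sparse} applies, with $J$ independent of $Q$.

Assume stability. If $a$ is not faulty, then $\zeta^*_a\hat x^a=x^*$ on $a$ for some sign $\zeta^*_a$. Otherwise choose $\zeta^*_a$ arbitrarily. Put $z_a=\zeta_a\zeta^*_a$ and $\bar\sigma_e=\bar y_e\zeta^*_a\zeta^*_b$. Up to an additive constant, the objective is $\mathcal C(\mathbf 1[z=-1])$, where
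$$\mathcal C(f)=\sum_{e=ab}\bar\sigma_e(f_a-f_b)^2 .$$
We have $\bar\sigma_e\geq\sigma_e$ unless $e$ touches a faulty cell. With $h=\bar f+f^0$, Proposition \ref{pr:noise} therefore implies
\begin{equation}\label{eq:coer}
\frac\epsilon2\D(f)\leq\mathcal C(f)+\frac{164}\epsilon\sum_{a\in B}\Big(d_af_a^2+\sum_bm_{ab}f_b^2+d_ah_a^2\Big).
\end{equation}

\textit{Neighborhoods of bad cells.} Let $k$ be a large constant, chosen after $J$ and before $Q$. Draw an arc $a\to b$ if $m_{ab}\geq d_b/k^2$. The head of an arc has $d_b\leq4sk^2$, and at most $k^2d_a/\ell$ arcs leave $a$. For each $a$ with $d_a\leq\ell/\alpha$, let $N(a)$ consist of the cells reachable from $a$ along at most $k$ arcs. Define
$$\mu^a_b=\frac{d_a}k\mathbf 1[b\in N(a)]+\min\Big\{\sum_{c\in N(a)}m_{cb},\ \frac{d_b}k\Big\},\qquad\mu_b=\sum_{a\in B}\mu^a_b .$$
There is an integer constant $C_1$, independent of $Q$, such that $\vol N(a)$ and $\sum_b\mu^a_b$ are at most $C_1\ell$. Every cell lies in polylogarithmically many sets $N(a)$, because the connecting paths have bounded length and degrees $O(\ell)$. Hence $\sum_a\mu^a_b/d_b$ is polylogarithmic. Also $\mu^a_b\leq2d_b/(\alpha k)$.

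Put $\chi=(\tau^{-1}+\max_c\sum_b|\Gamma_{cb}|d_b)/\vol H$. Then $1/\vol H\leq\chi\leq2\eta/\ell$, and $\chi\vol H$ is polylogarithmic. Join two bad cells if their sets $N(\cdot)$ meet or are adjacent, and call the components \textit{clusters}. Applying Proposition \ref{pr:sparse} $O(n)$ times shows that, except with probability $n^{-5}$:
\begin{itemize}
\item[(a)] $\mu_b\leq2Jd_b/(\alpha k)$ for every $b$;
\item[(b)] $\sum_b|\Gamma_{cb}|\mu_b\leq JC_1\eta$ for every $c$;
\item[(c)] $\chi\ell|B|\leq2J\eta$;
\item[(d)] every cluster has at most $J$ members, and $N(a)$ meets $\mathsf X$ for at most $J$ bad cells $a$.
\end{itemize}
In (a)--(c), the left side is a sum over $a\in B$ of terms that are each at most $1/J$ of the right side. For the clusters in (d), use unit weights on the polylogarithmically many cells that could be within $J$ joins of a given one. Let $N=\bigcup_{a\in B}N(a)$. By (c), $\vol N\leq\vol H/4$ for large $Q$.

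\textit{Removing local defects.} Fix a cell $o\notin N$, to be chosen below. Given signs $z$, start with $\Omega=\{b:z_b\neq z_o\}$. The \textit{seeds} of $a\in B$ are $a$ and its out-neighbors. Let $R(a)$ be the set of cells reachable along arcs inside $\Omega$ from the seeds that lie in $\Omega$. While some $R(a)$ has between $1$ and $k-1$ cells, delete it from $\Omega$, taking the first such $a$ in a fixed order. Each $a$ acts at most once. Let $S$ be the set of all deleted cells, and let $f$ be the indicator of the final $\Omega$.

Whether $a$ acts, and what it deletes, depends only on $\Omega\cap N(a)$. So clusters are processed independently, and each $f_b$ depends on at most $JC_1+1$ signs. Take $m=2(JC_1+1)$.

At the end, either no seed of $a$ remains or at least $k$ cells of $N(a)$ remain. A neighbor $b$ that is not a seed has $m_{ab}\leq\mu^a_b$. Considering the two terms of $\mu^a_b$ separately, we get
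\begin{equation}\label{eq:seed}
d_af_a^2+\sum_bm_{ab}f_b^2\leq2\sum_b\mu^a_bf_b^2 .
\end{equation}
No arc leads from a deleted set $R(a)$ to a remaining cell $b$. So at most $\mu^a_b$ edges join them, and
\begin{equation}\label{eq:split}
\mathcal C(\mathbf 1[z=-1])\geq\mathcal C(\mathbf 1_S)+\mathcal C(f)-2\sum_b\mu_bf_b^2 .
\end{equation}
Both statements are sums of inequalities in at most $m$ signs, so they hold under $\pE$.

The parts of $S$ from different clusters are disjoint and nonadjacent. Hence $\mathcal C(\mathbf 1_S)$ is a sum of local terms, one per cluster, and $\pE\mathcal C(\mathbf 1_S)$ is at least the sum of their minima. That sum is the cost of an actual set of cells, so it is at least the optimum of the relaxation. Now \eqref{eq:split} gives
\begin{equation}\label{eq:opt}
\pE\mathcal C(f)\leq2\pE\sum_b\mu_bf_b^2+n^{-10}.
\end{equation}
Combining \eqref{eq:coer}, \eqref{eq:seed} and \eqref{eq:opt}, and using $d_a\leq k\mu_a$ on $B$, we obtain
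\begin{equation}\label{eq:master}
\frac\epsilon2\pE\D(f)\leq\frac{900}\epsilon\pE\sum_b\mu_b\big((f^1_b)^2+kh_b^2\big)+n^{-10}.
\end{equation}

\textit{Exactness outside $N$.} Let $\pi$ be the probability measure proportional to $d$ on the cells outside $N$. Choose $o\notin N$ to minimize $\sum_b\pi_b\pE\mathbf 1[z_b\neq z_o]$. For $b,c\notin N$ we have $f_b=\mathbf 1[z_b\neq z_o]$ and $(f_b-f_c)^2=\mathbf 1[z_b\neq z_c]$. So the choice of $o$ gives
$$\pE\|f\|_\pi^2\leq\pE\sum_{b,c}\pi_b\pi_c(f_b-f_c)^2\leq2\pE\|f-\bar f\|_\pi^2 .$$
By $\vol N\leq\vol H/4$ and \eqref{eq:freq}, it follows that
$$\pE\bar f^2\leq6\pE\|f-\bar f\|_\pi^2\leq\frac8{\vol H}\pE\|f-\bar f\|_d^2\leq8\chi\,\pE\D(f).$$
With \eqref{eq:freq} and (a)--(c), the right side of \eqref{eq:master} is now at most
$$\frac{900}\epsilon\Big(\frac{2J}{\alpha k\tau}+34kJC_1\eta\Big)\pE\D(f)+n^{-10}.$$
Choose $k$, and then $Q\geq JC_1$, so that the coefficient is at most $\epsilon/4$. Then $\pE\D(f)=O(n^{-10})$. The cell graph is connected, so $\pE\mathbf 1[z_b\neq z_c]\leq n^{-8}$ for all $b,c\notin N$.

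The set used to choose $o'$ therefore has volume at least $\frac34\vol H$, and contains some $c\notin N$. For every $b\notin N$, the number $\pE z_bz_{o'}$ is within $2n^{-8}$ of $\pE z_cz_{o'}$, and so has the same sign. Thus $\hat x$ agrees with one of $\pm x^*$ outside $N$. The cells of $N$ are light, and by (d) at most $JC_1\leq Q$ of them belong to $\mathsf X$. \qed

\subsubsection{Proof of Lemma \ref{le:pair}}

\textit{A region without balanced small cuts.} Call a vertex set \textit{large} if it meets at least $q$ cells, and \textit{small} otherwise. Put $g(S)=|\partial S|-\delta\vol S$. A set meeting $p$ cells has $\vol S\leq|\partial S|+4sp^2$. Hence every nonempty small set has $g(S)\geq\ell/2$. In particular, $H$ is large.

Consider the family of large sets $U\subseteq H$ with $g(U)\leq2s$. Each has $\delta\vol U\geq2s$. This is immediate if $|\partial U|>4s$. Otherwise Lemma \ref{le:cells} shows that $U$ contains more than $Q-16K$ cells. Consequently
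\begin{equation}\label{eq:loss}
|\partial U|\leq2\delta\vol U .
\end{equation}
Moreover $U$ meets at least $2q$ cells, since otherwise $\vol U\leq32sq^2<2s/\delta$.

Start with $U=H$ and repeatedly use the first applicable rule below. Each rule passes to a smaller member of the family.
\begin{enumerate}
\item If more than $8s$ edges of $\partial U$ lie inside one cell, remove that cell from $U$. This decreases $g$.
\item If $G[U]$ has a cut with fewer than $\ell/4$ edges, pass to a side in the family. One exists because $g(U_1)+g(U_2)=g(U)+2e(U_1,U_2)$, at least one side is large, and a small side has $g\geq\ell/2$.
\item If $G[U]$ has a cut with at most $s$ edges and two large sides, pass to the side with smaller $g$.
\end{enumerate}
In the end $G[U]$ is $\ell/4$-edge-connected, and each of its cuts with at most $s$ edges has exactly one small side.

\textit{The pair.} Put $w=\beta\ell/(4q^2)$. Call a cell \textit{thin} if it touches at most $5sq$ cross edges of $G[U]$. Every cell that meets a small side as above is thin. Two thin cells are \textit{linked} if at least $w$ edges of $G[U]$ join them, so each has at most $5sq/w=\Delta$ links. A thin cell $a$ is \textit{exposed} if at least $w$ edges of $\partial U$ start in $a\cap U$. A thin cell is \textit{unsafe} if it lies within $q$ links of an exposed cell.

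There are at most $(\Delta+1)^q|\partial U|/w$ unsafe cells. By \eqref{eq:loss}, they touch at most $2\delta(\Delta+1)^{q+1}\vol U=\vol U/5$ cross edges of $G[U]$. But $G[U]$ has at least $\vol U/4$ cross edges. Choose a cross edge $uv$ of $G[U]$ that touches no unsafe cell.

\textit{Test sets.} Let $S\subseteq U$ contain exactly one of $u,v$. We define $F(S)\subseteq\partial_US$. If $|\partial_US|>s$, put $F(S)=\partial_US$. Otherwise let $S_1$ be the small side. Among the cells meeting $S_1$, take the component under links of the cell of whichever of $u,v$ lies in $S_1$. Let $S_2$ be the part of $S_1$ in this component, and let $F(S)$ be the set of edges from $S_2$ to $U\setminus S_1$.

In the second case, the cut $\partial S_2$ of $G$ consists of $F(S)$, fewer than $qw$ edges leaving $U$, and fewer than $q^2w$ edges to $S_1\setminus S_2$. Stability gives
\begin{equation}\label{eq:test}
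\sigma(F(S))>\beta\ell-2q^2w>0 .
\end{equation}

\textit{The decision.} Let $\mathsf X$ consist of the cells reached from the cell of $u$ or $v$ by a path of length at most $2Q$ whose nodes are all light cells of $H$. This family is polylogarithmic. Let $X$ be the part of $U$ that it covers. By rule 1, $X$ contains polylogarithmically many terminals of $U$. Assume the conclusions of Lemma \ref{le:rough} and of Proposition \ref{pr:local} with $j=s$. The exceptional probability is at most $3n^{-5}$.

A \textit{candidate} is a labeling of $U$ obtained from $\hat x$ by substituting list members on at most $Q$ cells of $\mathsf X$. There are polynomially many. One of them, $x^\dagger$, agrees with one of $\pm x^*$ on $X$ and on all cells that are not light.

Let two candidates have different products at $u,v$. The set where they differ contains exactly one of $u,v$. Let $S$ be the component of this set in $G[U]$ that contains that vertex. The candidates predict opposite signs on every edge of $F(S)$. We say that one \textit{beats} the other if its score on $F(S)$ is positive.

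The set $S$ is connected and lies in at most $2Q$ cells of $\mathsf X$. So each end of an edge of $\partial_US$ lies in $X$ or in a cell that is not light. Hence the score of $x^\dagger$ on $F(S)$ is at least $\sigma(F(S))$. This is positive by \eqref{eq:test} or Proposition \ref{pr:local}. Thus $x^\dagger$ beats every candidate with the other product, and none of those beats $x^\dagger$. We output the product of any candidate that beats all candidates with the other product. \qed

\subsection{Proof of Theorem \ref{th:conv}}

Write $\lambda=\lambda(\mathsf O)$ and let $\sigma_e=-1$ exactly on $\mathsf W$. Recovering the matrix amounts to recovering the signs up to a global flip. Maximum likelihood is optimal, and it fails if some cut has $\sigma(C)<0$.

First use the rate $\rho'=\rho-\epsilon/2$. Let $\mathsf A$ be the event that $\sigma(C)\geq\epsilon|C|/4$ for every cut. Define $E'$ and $E^*$ by $e^{-E'}=2\sqrt{\rho'(1-\rho')}$ and $e^{-E^*}=\theta^*$. Since $\rho'\geq\rho^*+\epsilon/2$, there is a constant $c_1>0$ with $E^*\geq c_1$ and $E'\leq(1-c_1)E^*$.

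The equation $Z_G(\theta^*)=1$ has two consequences. At most $e^{E^*i}$ cuts have size at most $i$. And for some $j\geq\lambda$, at least $e^{E^*j}/(2j^2)$ cuts have size exactly $j$. We call these $j$-cuts. By Proposition \ref{pr:trace}, they have at most $(e+2e\lambda)^{17j/\lambda}=e^{o(j)}$ distinct intersections with a given $j$-cut. Here $o(j)/j\to0$ as $\lambda\to\infty$.

Fix a small constant $\gamma>0$. Call a $j$-cut $C$ \textit{flat} if $|\sigma(C\cap C')|\leq\gamma j$ for every $j$-cut $C'$, including $C$ itself. By Hoeffding's inequality, at least half of the $2^j$ sign patterns on $C$ make it flat. Each of these has probability at least $2^{-j}e^{-E'j}(\epsilon/2)^{\gamma j}$. Call a flat cut a \textit{witness} if $\sigma$ can be moved into $\mathsf A$ by changes on that cut only. This extra condition depends only on the other edges and has probability at least $\Pr(\mathsf A)$. So the expected number of witnesses is at least
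\begin{equation}\label{eq:wit}
\Pr(\mathsf A)\exp\big((E^*-E'-\gamma\log(2/\epsilon))j-o(j)\big).
\end{equation}

Now fix $\sigma$ with a witness $C$. Let $C'\neq C''$ be flat cuts with the same intersection with $C$. Their symmetric difference is a cut disjoint from $C$, so
$$\tfrac\epsilon4|C'\triangle C''|\leq\sigma(C'\triangle C'')=\sigma(C')+\sigma(C'')-2\sigma(C'\cap C'')\leq4\gamma j .$$
Hence there are never more than $\exp(16\gamma E^*j/\epsilon+o(j))$ witnesses. For small $\gamma$, comparison with \eqref{eq:wit} gives $\Pr(\mathsf A)\leq e^{-\Omega(\lambda)}$.

Outside $\mathsf A$, choose a cut whose clean fraction is below $(1+\epsilon/4)/2$. Raise the rate to $\rho$ by corrupting each clean edge independently with probability $(\rho-\rho')/(1-\rho')\geq\epsilon/2$. The expected clean fraction of this cut drops to at most $(1-\epsilon/4)/2$. By Hoeffding's inequality, its sum becomes negative with probability $1-e^{-\Omega(\lambda)}$. \qed

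\section{Conclusions}\label{sec:end}

For rank-one matrices without zero entries, a pattern of edge connectivity $\Omega(\log n)$ has a sharp tolerance for randomly located outliers. The tolerance is determined by the cuts of the pattern, and a polynomial-time algorithm comes within any fixed $\epsilon$ of it. Three questions remain open here: the threshold in higher rank, where we prove only an upper limit; patterns of smaller connectivity, where the failure probability may still tend to zero slowly; and whether one small semidefinite program can replace our algorithm.

\end{document}
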